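# Local Causal Identification inside Feedback Loops with Arbitrary Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When a target variable lies on a feedback loop, σ-separation cannot tell which members of the loop cause it directly or share a latent cause with it. We show that the observational distribution generically answers both questions and also determines causal effects. The mechanisms are smooth, stable and nonparametric. Latent variables may confound the target, have observed parents and lie on cycles. We first write the observed density as a wedge product of closed differential forms, one for each confounded component, and prove that the pointwise algebraic constraints on each form are all linear. Under a graphical condition on the feedback around the target, we then prove identification from a local marginal, against generic competing models on every graph. For a class of strongly connected networks, one observational distribution determines all directed edges, all bidirected edges and all interventional distributions.

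## 1 Introduction

Many scientific questions concern a single variable $T$: what causes it, what confounds it, and what happens if it is manipulated. Local causal discovery tries to answer them without learning the whole system. In gene regulation and in markets, this must be done in the presence of both feedback and unmeasured variables.

Anonymous (2026) recently proposed LoCL for this setting. It recovers the adjacencies and endpoint marks at $T$ in the σ-PAG, the graph that summarizes conditional independence (CI) under σ-faithfulness. The guarantee is least informative when $T$ itself takes part in feedback. The Markov blanket of $T$ then contains all observed members of its strongly connected component (SCC). These members are pairwise adjacent, with circles at both ends of every edge. In a strongly connected system, the local region is the whole system and the output is a complete graph of circles.

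No better use of CI can change this, because such a system has no σ-separations. We ask instead what the distribution itself determines. The main obstacle is that the latent variables are unknown in number and position, and enter the mechanisms through unknown functions. Our contributions are as follows.

- We describe the polynomial constraints on the values and first derivatives of each factor of the observed density, for any latent structure. They reduce to linear constraints at single points (Theorem 1).
- We prove that feedback around a target identifies confounding, direct causes within the loop, and causal effects (Theorem 3). The graphical condition is imposed only on the true graph, and a local marginal suffices (Corollary 1).
- We give a class of confounded networks whose σ-PAG has only circles, yet whose entire latent projection and interventional distributions are identified (Corollary 2).

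## 2 Related Work

We discuss the closest work. Ni (2026) gives a broader survey.

**Constraint-based discovery.** FCI is sound and complete under σ-separation (Forré & Mooij, 2017; Mooij & Claassen, 2020). Local methods allow latent variables (Xie et al., 2024), selection bias (Li et al., 2026) and cycles (Anonymous, 2026). None of them resolves the interior of an SCC. The effect identification algorithm of Forré & Mooij (2019) also treats an SCC as a unit, even when the graph is known.

**Identification beyond CI.** Linear non-Gaussian cyclic models have been studied globally (Lacerda et al., 2008), locally (Dai et al., 2024) and with arbitrary latent variables (Dai et al., 2026). Mooij et al. (2011) treat bivariate nonlinear loops with additive Gaussian noise and no confounding. For nonseparable simultaneous equations, Benkard & Berry (2006) showed that the classical identification argument fails. Matzkin (2008) and Berry & Haile (2018) obtain identification with known exclusion restrictions and one scalar error per equation, entering through an index. We allow an unknown graph and any number of latent inputs to each equation.

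**Tools.** The Jacobian formula for the density is classical (see Spirtes, 1995). Lemma 1 is a cyclic counterpart of formulas of Tian & Pearl (2002). Adding perturbations on disjoint latent regions is close to a device of Evans (2018). The proofs also use the correspondence between matchings and disjoint paths (Ingleton & Piff, 1973), plane-wave tests as in Tartar (1979), and the counting idea behind Hilbert's (1902) thirteenth problem. Using stability to choose among reversals of a cycle follows Lacerda et al. (2008).

## 3 Background

Let $\mathcal D$ be a finite directed graph without self-loops on $V=O\,\dot\cup\,L$, where $O$ is observed and $L$ is latent. The *family* $\mathrm{fa}(v)$ consists of $v$ and its parents in $\mathcal D$. Latent vertices with no observed descendant are deleted.

The *latent projection* $\mathcal G$ is a graph on $O$. For distinct $a,b$, it contains $a\to b$ if $\mathcal D$ has a directed path from $a$ to $b$ with latent interior. It contains $a\leftrightarrow b$ if some latent vertex has such paths to both $a$ and $b$. Direct causes are parents in $\mathcal G$.

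**Definition 1 (Districts).** Join two vertices of $V$ if their families share a latent vertex. The connected components $R$ are the *extended districts*. The set $\Delta=R\cap O$ is a *district*, and $S=O\cap\bigcup_{v\in R}\mathrm{fa}(v)$ is its *closure*.

Districts are the bidirected components of $\mathcal G$. A closure is a district together with its parents in $\mathcal G$.

**Definition 2 (Stable model).** A *stable model* on $\mathcal D$ consists of smooth functions $g_v:\mathbb R^{\mathrm{fa}(v)}\to\mathbb R$ whose derivatives of each positive order are bounded, such that for some positive numbers $\lambda_v$ and $\delta$,

$$\lambda_v\,\partial_vg_v-\sum_{j\in \mathrm{fa}(v)\setminus\{v\}}\lambda_j\,|\partial_jg_v|\ \ge\ \delta\qquad\text{everywhere, for all }v. \tag{1}$$

The variables solve $g_v(X_{\mathrm{fa}(v)})=E_v$, where the $E_v$ are independent standard Gaussians.

Solving for $X_v$ gives a structural equation $X_v=f_v(X_{\mathrm{Pa}(v)},E_v)$ that increases in its noise. Condition (1) makes $f$ a contraction in a weighted maximum norm, so the model is a simple SCM (Bongers et al., 2021). The weights may differ between models. We topologize models by the values $g_v(0)$ and the supremum norms of the derivatives. Stable models then form an open subset of a Fréchet space.

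**Problem Formulation:** Given the density $p$ of $X_O$, we ask which causal features around a target $T$ are shared by all generic stable models that produce $p$, whatever their graphs and latent sets. Genericity is defined in Section 4.2 and plays the role of faithfulness.

## 4 Theoretical Foundations

### 4.1 District Forms

Put $F_v=\Phi\circ g_v$, where $\Phi$ is the standard Gaussian distribution function. The density of $X_V$ is $\det(\partial_jF_v)$. This determinant need not split into a product over districts, but it always splits into a wedge product.

Let $R\subseteq V$ contain the latent parents of its members, and write $\Lambda=R\cap L$ and $\Delta=R\cap O$. For functions $h_v$ on $\mathbb R^{\mathrm{fa}(v)}$, define

$$\omega^R[h]=\sum_{J\subseteq O,\ |J|=|\Delta|}\omega^R_J[h]\,dx_J,\qquad \omega^R_J[h]=\int\det(\partial_jh_v)_{v\in R,\ j\in\Lambda\cup J}\ dx_\Lambda. \tag{2}$$

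Rows and columns follow a fixed order with latent vertices first. We write $\omega^R=\omega^R[F]$. The coefficient $\omega^R_\Delta$ is the density of $X_\Delta$ when all other observed variables are set by intervention.

A set $J$ is *admissible* for $R$ if the members of $R$ can be matched onto $\Lambda\cup J$, each within its own family. All other coefficients in (2) vanish.

**Lemma 1.** *In a stable model:*

*(i) $p\,dx_O=\pm\bigwedge_R\omega^R$, where $R$ ranges over the extended districts.*

*(ii) Let $H\subseteq O$, and suppose that for no district $\Delta$ does $\mathcal G$ have a directed edge from $H\cap\Delta$ to $\Delta\setminus H$. Then the formula in (i) gives the density of $X_{O\setminus H}$ under $\mathrm{do}(x_H)$, once each $\omega^R$ is replaced by*

$$\sum_{J\supseteq H\cap\Delta}\Big(\int\omega^R_J\,dx_{H\cap\Delta}\Big)dx_J.$$

### 4.2 Latent Variables Linearize the Constraints

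The *jet* of a form at a point lists its coefficients and their first derivatives there. Although $\omega^R[h]$ is multilinear in the mechanisms, its possible jets form a vector space.

**Theorem 1.** *For every extended district $R$ with closure $S$, there is a linear space $W_R$ of jets with the following properties.*

*(i) For every finite $\Gamma\subset\mathbb R^S$, the jets of $\omega^R[h]$ on $\Gamma$ range over exactly $W_R^{\Gamma}$ as the $h_v$ range over smooth, compactly supported functions.*

*(ii) In every stable model, all jets of $\omega^R$ lie in $W_R$, and $d\omega^R=0$.*

*(iii) The coefficients indexed by admissible sets are linearly independent functionals on $W_R$.*

For each $R$, fix jet entries that form a coordinate system on $W_R$ and include the admissible coefficients. We call them *free coordinates*.

**Definition 3 (Generic model).** A stable model is *generic* if:

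- **(G1)** the free coordinates of all the forms $\omega^R$, at all rational points of their domains $\mathbb R^S$, are algebraically independent over $\mathbb Q$;
- **(G2)** whenever $a\leftrightarrow b$, some intervention on $O\setminus\{a,b\}$ leaves $X_a$ and $X_b$ dependent.

**Lemma 2.** *On every graph, the generic models contain a countable intersection of open dense sets of stable models.*

Like faithfulness, (G1) excludes coincidences that the graph does not force. Condition (G2) is used only for the individual bidirected edges in Corollary 2.

**Theorem 2.** *Two generic stable models with the same observed density have the same inclusion-maximal closures.*

A closure alone does not say which of its members are causes and which are confounded effects. The next section uses feedback to separate them.

## 5 Identification

Fix a district $\Delta$ with extended district $R$ and closure $S$. A directed path in $\mathcal D$ is *inside* if all its vertices after the first lie in $R$. It is *outside* if they all lie in extended districts whose closures are not contained in $S$. A set is *linked* to another of the same size if vertex-disjoint directed paths lead from the first onto the second.

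- The *feedback inputs* $Z$ are the observed $z\notin\Delta$ that have a child in $\Delta\cap\mathrm{SCC}(z)$ in $\mathcal G$.
- The *feedback block* $B$ is the set of members of $\Delta$ reached from $Z$ by inside paths.
- A variable $j\in B\cup Z$ is *private* to $b\in B$ if $b$ is the only member of $\Delta$ among $j$ and its children in $\mathcal G$.

**Definition 4 (Exposed district).** The district is *exposed* if $Z\ne\emptyset$ and:

- **(E1)** no other district has a closure containing $S$;
- **(E2)** whenever $Z_0\subseteq Z$ is linked to $B_0\subseteq B$ by inside paths, $B_0$ is linked to $Z_0$ by outside paths;
- **(E3)** every $b\in B$ has two private variables.

Condition (E2) asks that whatever passes through the district can return to it. Condition (E3) is an exclusion restriction, which need not be known in advance. A variable with no child in its district counts as one of its own private variables.

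If $B=\{T\}$, then (E3) is automatic. So is (E2), provided no other district meeting $\mathrm{SCC}(T)$ has its closure inside $S$.

**Theorem 3 (Identification under arbitrary latent variables).** *Consider two generic stable models with the same observed density, on any two graphs, with latent projections $\mathcal G$ and $\mathcal G'$. Let $\Delta$ be an exposed district of the first model, with $S$, $Z$ and $B$ as above.*

*(i) **Confounding.** The second model has exactly one district with closure $S$, and this district contains $B$. If $S=B\cup Z$, it equals $\Delta$ and has the same form.*

*(ii) **Causes.** An input $z\in Z$ reaches $b\in B$ by an inside path in one model if and only if it does in the other. If $T\in B$ has no parent in $B$ in $\mathcal G$, then it has none in $\mathcal G'$. Such a $T$ has the same parents in $Z$ in both projections, and in both these are exactly its parents in $\mathrm{SCC}(T)$.*

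*(iii) **Effects.** If $H\subseteq B$ and $\mathcal G$ has no directed edge from $H$ to $B\setminus H$, the two models have the same observed distribution under every $\mathrm{do}(x_H)$. This includes $H=B$, and $H=\{T\}$ when $T$ has no child in $B$.*

Since the latent set is unrestricted, we may move distant observed variables into it.

**Corollary 1 (Locality).** *Let $O_1$ be the union of the closures that meet $S$. An exposed district remains exposed, with the same $S$, $Z$ and $B$, when only $O_1$ is observed. Hence Theorem 3 applies with observed set $O_1$ to models that are generic for this set and agree on its marginal.*

The size of $O_1$ depends on local degrees and district sizes, and not on the size of the SCC.

**Corollary 2 (Complete identification).** *Suppose that $O$ lies in one SCC, every district is exposed, and no directed edge of $\mathcal G$ joins two members of a district. If the model is generic, then every generic stable model with the same observed density has latent projection $\mathcal G$. It also has the same observed distribution under $\mathrm{do}(x_H)$ for every $H\subseteq O$.*

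*The graphical hypotheses hold, for example, if:*

- *latent vertices have no parents, and no closure contains another;*
- *districts have at most $k$ members and no internal directed edges;*
- *every observed vertex has an observed parent with no other child in the vertex's district;*
- *the directed graph on $O$ stays strongly connected after deleting any fewer than $k$ vertices.*

**Example 1.** Take the paths $Z_1\to T\to C_1$ and $Z_2\to Y\to C_2$, all four edges $C_i\to Z_j$, and a latent common cause of $T$ and $Y$. The six observed variables form one SCC, so under σ-faithfulness LoCL joins $T$ to all five others with circle marks.

The closures are $\{T,Y,Z_1,Z_2\}$, $\{C_1,T\}$, $\{C_2,Y\}$, $\{Z_1,C_1,C_2\}$ and $\{Z_2,C_1,C_2\}$. None contains another. For the district $\{T,Y\}$, the paths $T\to C_1\to Z_1$ and $Y\to C_2\to Z_2$ give (E2). The pairs $\{T,Z_1\}$ and $\{Y,Z_2\}$ give (E3). The other districts are singletons and are exposed.

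By Corollary 2, a generic distribution determines that $Z_1$ is the only direct cause of $T$, that $C_1$ is its only direct effect, and that $T$ is confounded with $Y$ alone. It also determines the result of every intervention on the observed variables.

## 6 Discussion and Conclusion

Feedback removes conditional independences, but it makes further coefficients of the district forms visible in the observed density. The differential relations among these coefficients survive arbitrary latent variables. They identify structure and effects that the σ-PAG leaves open.

The results are at the population level, and we give no estimator. Exposure is sufficient, and we do not claim that it is necessary. Linear Gaussian models are not generic in our sense. Theorem 3 does not decide whether a variable in $S\setminus(B\cup Z)$ belongs to the district or is one of its parents. Finite-sample procedures and an exact graphical criterion remain open.

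## A Background and Notation

We write $J-a+b$ for $(J\setminus\{a\})\cup\{b\}$, $\varphi=\Phi'$, and $DF=(\partial_jF_v)_{v,j}$. Vectors in $\mathbb R^S$ are identified with constant 1-forms.

**Lemma 3.** *Fix a stable model and a nonempty $Q\subseteq V$.*

*(a) The minor $\det DF_{Q,Q}$ is positive and is the density of $X_Q$ under $\mathrm{do}(x_{V\setminus Q})$.*

*(b) A product of one positive-order derivative of each $F_v$, $v\in Q$, has Gaussian decay in $x_Q$, locally uniformly in $x_{V\setminus Q}$ and in the model.*

*(c) If $Q'\ne Q$ and $|Q'|=|Q|$, then*

$$|\det DF_{Q,Q'}\ \det DF_{V\setminus Q,V\setminus Q'}|<\det DF_{Q,Q}\ \det DF_{V\setminus Q,V\setminus Q}.$$

*Proof.* Let $x,x'$ agree off $Q$, and let $v\in Q$ maximize $|x_v-x'_v|/\lambda_v$. Integrating along the segment and using (1) gives

$$|g_v(x)-g_v(x')|\ge\delta\max_j|x_j-x_j'|/\lambda_j.$$

So $x_Q\mapsto g_Q$ is injective and proper. Its Jacobian determinant is positive by diagonal dominance, so it is a diffeomorphism of $\mathbb R^Q$. This proves (a). Every positive-order derivative of $F_v$ is $\varphi(g_v)$ times a polynomial in $g_v$ with bounded coefficients, so the same inequality proves (b).

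For (c), scale the columns by $\lambda$ to obtain a strictly row diagonally dominant matrix $M$. Let $G=M_{Q,Q}^{-1}M_{Q,V\setminus Q}$. If $\|u\|_\infty=1$ and $\|Gu\|_\infty\ge1$, the row of a largest entry of $Gu$ contradicts dominance. Hence $G$ has absolute row sums below one, and all its nonempty minors have absolute value below one. The ratio $\det M_{Q,Q'}/\det M_{Q,Q}$ is such a minor, up to sign. The same holds for $V\setminus Q$, and the column scaling cancels in the product. ∎

By (b), the forms $\omega^R$ are smooth and their jets depend continuously on the model. Part (b) also justifies the uses of Fubini's theorem below.

**Lemma 4.** *A set $Q$ can be matched onto $Q'$ within families if and only if $Q'\setminus Q$ is linked to $Q\setminus Q'$ by paths whose non-initial vertices lie in $Q$. In particular, $J$ is admissible for $R$ if and only if $J\setminus\Delta$ is linked to $\Delta\setminus J$ by inside paths.*

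*Proof.* For a matching $\pi$, the edges $\pi(v)\to v$ with $\pi(v)\ne v$ form disjoint paths and cycles. Conversely, match each non-initial path vertex to its predecessor and every other member of $Q$ to itself. ∎

## B Proofs of the Main Results

### B.1 Proof of Lemma 1

The form $\omega^R$ is obtained from $\bigwedge_{v\in R}dF_v$ by extracting the factor $dx_\Lambda$ and integrating over $x_\Lambda$. Suppose that $R_1$ and $R_2$ are disjoint and each contains the latent parents of its members. Then neither involves the latent variables of the other, so $\omega^{R_1\cup R_2}=\pm\omega^{R_1}\wedge\omega^{R_2}$. Since $\omega^V=p\,dx_O$, part (i) follows.

For (ii), let $R_H$ consist of $H\cap\Delta$ and the vertices reached from it by inside paths. By assumption $R_H\cap O=H\cap\Delta$. No family of a vertex in $R\setminus R_H$ meets $R_H$.

For $J\supseteq H\cap\Delta$, the determinant in (2) therefore factors into $\det DF_{R_H,R_H}$ and a minor of the rows $R\setminus R_H$. The second factor does not involve $x_{R_H}$, and the first integrates to one over $x_{R_H}$. So the replacement form equals $\pm dx_{H\cap\Delta}\wedge\omega^{R\setminus R_H}$.

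Let $Q=V\setminus\bigcup_RR_H$. Up to sign, the wedge product of the replacement forms is $\big(\int\det DF_{Q,Q}\,dx_{Q\cap L}\big)dx_O$. All parents of $Q$ outside $Q$ lie in $H$. Lemma 3(a) identifies this integral as the required density. ∎

### B.2 Proof of Theorem 1

Let $W_R$ be the set of jets at the origin of $\omega^R[h]$, for smooth compactly supported $h$. By translation, the set is the same at every point.

*Part (i).* We first show that the set of forms $\omega^R[h]$ is a vector space. Scaling one $h_v$ scales the form. If $|R|=1$, the map is linear.

Otherwise, given $h$ and $h'$, translate $h'$ far away in every latent coordinate. This does not change $\omega^R[h']$. Expand $\omega^R[h+h']$ by multilinearity. Since $R$ is connected, each mixed term has a row from $h$ and a row from $h'$ that share a latent variable. Their supports in that variable are disjoint, so the term vanishes. Thus $\omega^R[h+h']=\omega^R[h]+\omega^R[h']$.

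Now fix $q\in\Gamma$. For each $j\in S$, choose a cutoff $\chi_j$ equal to one near $q_j$ and zero near the other $j$-th coordinates of points of $\Gamma$. Multiply $h_v$ by $\prod_{j\in\mathrm{fa}(v)\cap O}\chi_j(x_j)$. This preserves the jet at $q$ and makes the jets at the other points of $\Gamma$ zero. Summing over $q$ proves (i).

*Part (ii).* List $R$ as $v_1,v_2,\dots$, with observed vertices first and each latent vertex after one of its children. In this order, replace $F_{v_i}$ by $\chi(x_{\mathrm{fa}(v_i)}/n_i)F_{v_i}$, where $\chi$ is a compactly supported cutoff equal to one near zero.

At step $i$, every latent vertex among $v_1,\dots,v_i$ has a child whose function is already compactly supported. These latent variables are therefore confined to a bounded set. The remaining latent variables have their own rows intact, so Lemma 3(b) gives Gaussian decay in them. The first two derivatives of the new function are bounded uniformly in $n_i\ge1$ and converge pointwise.

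By dominated convergence, step $i$ changes the jet arbitrarily little when $n_i$ is large. Since $W_R$ is closed, it contains the jet of $\omega^R$.

By Stokes' theorem, integrating the compactly supported closed form $\bigwedge_v dh_v$ over $x_\Lambda$ gives a closed form. Closedness is a linear condition on jets, so $d\omega^R=0$.

*Part (iii).* A *pattern matrix* $M$ has rows $R$, columns $\Lambda\cup S$, and $M_{vj}=0$ for $j\notin\mathrm{fa}(v)$. Write $M_\Lambda$ and $M_S$ for its column blocks. We always take $M_{\Lambda,\Lambda}$ invertible, and put

$$[M]=\sum_J\det M_{R,\Lambda\cup J}\,dx_J,\qquad \Pi(M)=\{cM_S:\ cM_\Lambda=0\}\subseteq\mathbb R^S.$$

The minors $[M]_J$ with $J$ admissible are nonzero polynomials in the entries of $M$. They are linearly independent, because they use different sets of columns. By row reduction, a nonzero $[M]$ spans the top exterior power of $\Pi(M)$. We call $M$ *typical* if it avoids the zero sets of finitely many nonzero polynomials, as needed.

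**Lemma 5.** *For every $M$ and every $\xi\in\Pi(M)$, the jet of $e^{i\xi\cdot x}[M]$ at the origin lies in $W_R\otimes\mathbb C$. For typical $M$, some $\xi\in\Pi(M)$ has no zero coordinate.*

*Proof.* Write $\xi=cM_S$ with $cM_\Lambda=0$, and suppose first that no $c_v$ is zero. For a one-variable cutoff $\chi\ge0$ equal to one near zero, take

$$h_v=e^{ic_vM_v\cdot x}\prod_{l\in\mathrm{fa}(v)\cap L}\chi(x_l/n)\prod_{j\in\mathrm{fa}(v)\cap O}\chi(x_j).$$

By multilinearity, the jet of $\omega^R[h]$ lies in $W_R\otimes\mathbb C$. The exponentials multiply to $e^{i\xi\cdot x_S}$, so near the origin

$$n^{-|\Lambda|}\omega^R[h]=e^{i\xi\cdot x}\big(\gamma[M]+O(1/n)\big).$$

Here $\gamma\neq0$, and the error is a constant form. Letting $n\to\infty$ gives the claim for such $c$.

In general, $c$ is a rational function of $(M,c_\Delta)$, so the claim is a rational identity in these variables. It suffices to find one point, and hence an open set, where no $c_v$ vanishes. Take $M_{vv}=1$, small negative entries on the edges, and $c_\Delta=\mathbf 1$. Then $c>0$, since every latent vertex has a path with latent interior to $\Delta$. Moreover, $\xi_j$ is near one on $\Delta$ and negative on $S\setminus\Delta$. This proves the second assertion too. ∎

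Part (iii) follows from Lemma 5 and the independence of the minors. ∎

### B.3 Proof of Lemma 2

Let $P$ be a nonzero rational polynomial in finitely many of the numbers in (G1). The set of models with $P\ne0$ is open.

To show that it is dense, give the coordinates of $\omega^R$ weight $|R|$. By Theorem 1(i), there is a compactly supported $h$ at which the top-weight part of $P$ is nonzero. Given any stable model, put $g^\varepsilon_v=\Phi^{-1}(F_v+\varepsilon h_v)$. For small $\varepsilon$ this is a stable model, and it tends to the given one as $\varepsilon\to0$. Along this curve, $P$ is a polynomial in $\varepsilon$ with nonzero leading coefficient. So $P\ne0$ for all small $\varepsilon\ne0$. There are countably many $P$, which handles (G1).

For (G2), let $R$ consist of $a$, $b$ and the latent vertices that have a path with latent interior to one of them. Since $a\leftrightarrow b$, this set is connected through shared latent vertices, and the proof of Theorem 1 applies to it unchanged. The coefficient $\omega^R_{\{a,b\}}$ is the interventional density of $(X_a,X_b)$. Apply the preceding argument to the determinant of its values on a $2\times2$ grid in $(x_a,x_b)$. ∎

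### B.4 Proof of Theorem 2

Let $\mathcal K_S$ be the ring generated by the smooth functions on $\mathbb R^S$ that omit at least one coordinate. It is closed under differentiation.

**Lemma 6.** *In a generic model, let $S$ be a closure and let $R$ be the union of all extended districts with closure $S$.*

*(a) Consider a polynomial in the free coordinates of these districts at $x$, with coefficients in $\mathcal K_S$. If it vanishes for all $x\in\mathbb R^S$, then its coefficients are zero.*

*(b) Suppose that*

$$\sum_{J\text{ admissible}}\Big(\alpha_J\,\omega^R_J+\sum_{j\in S}\beta_{Jj}\,\partial_j\omega^R_J\Big)=0,\qquad \alpha_J,\beta_{Jj}\in\mathcal K_S.$$

*Then every $\alpha_J$ is zero, and $\sum_{J,j}\beta_{Jj}(x)\,\xi_j[M]_J=0$ for all $x$, all pattern matrices $M$ of $R$ and all $\xi\in\Pi(M)$.*

*Proof.* (a) Otherwise some coefficient is nowhere zero on a box. Choose a rational product grid in this box with $n$ values per axis. Let $s=|S|$, and let $m$ be the number of free coordinates.

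The coefficients are built from finitely many functions of $s-1$ variables. Their values on the grid therefore lie in a field generated by at most $Kn^{s-1}$ numbers, with $K$ independent of $n$. At each grid point, the $m$ free coordinates satisfy a nontrivial equation over this field. Together they have transcendence degree at most $Kn^{s-1}+(m-1)n^s$ over $\mathbb Q$. By (G1) this degree is $mn^s$, a contradiction for $n>K$.

(b) The form $\omega^R$ is the wedge product of the forms of its extended districts, so the left side is multilinear in their jets. By (a), for each $x$ it vanishes on the product of their spaces $W$, and hence on the complexification.

Write $\xi$ as a sum with one term from each district's block of $M$, and insert the waves of Lemma 5. Their wedge product is $\pm e^{i\xi\cdot x}[M]$. Take real and imaginary parts, and use the independence of the minors. ∎

*Proof of Theorem 2.* Let $S$ be a maximal closure of one model, with $R$ as in Lemma 6. Write observed points as $(x,y)\in\mathbb R^S\times\mathbb R^{O\setminus S}$. Lemma 1 gives

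$$p(x,y)=\sum_J\omega^R_J(x)\,C_J(x,y),\qquad C_J=\pm\,\omega^{V\setminus R}_{O\setminus J},\qquad C_{R\cap O}>0. \tag{3}$$

Every remaining closure omits a member of $S$, so $C_J(\cdot,y)\in\mathcal K_S$. If $p(\cdot,y)$ were in $\mathcal K_S$, then (3) would be a relation with nonzero constant term, contradicting Lemma 6(a).

By Lemma 1 applied to the other model, one of its closures must therefore contain $S$. Exchanging the two models completes the proof. ∎

### B.5 Proof of Theorem 3

Put $A=B\cup Z$, $U=\Delta\setminus B$ and $k=|B|$. Order $S\setminus A$ before $A$. Primes refer to the second model. Everything proved about the second model also applies to the first, since the two may coincide.

**Step 1: Expressing a closed form through the density.** By Lemma 4, every admissible subset of $\Delta\cup Z$ contains $U$. Let

$$\mathcal J=\{J\subseteq A:\ U\cup J\text{ is admissible}\}.$$

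Then $B\in\mathcal J$, and $B-b+z\in\mathcal J$ exactly when $z$ reaches $b$ by an inside path. We use two properties.

- **(P1)** Each $j\in A$ belongs to some, but not all, members of $\mathcal J$.
- **(P2)** There is $J_0\in\mathcal J$ such that every $j\in J_0$ has a partner $j^*\in A\setminus J_0$, and no member of $\mathcal J$ contains both $j$ and $j^*$.

The sets $B$ and $B-b+z$ give (P1). For (P2), put one private variable of each $b$ into $J_0$, and use a second one as its partner. The paths with latent interior from private inputs to distinct members of $B$ are disjoint, so $J_0\in\mathcal J$. Two private inputs of $b$ cannot start disjoint inside paths to $\Delta$. If $b$ is private to itself, an inside path from its private input to $\Delta$ must end at $b$, which removes $b$ from the admissible set. This proves (P2).

Define

$$\eta=\sum_{J\in\mathcal J}\omega^R_{U\cup J}\,dx_J,$$

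and let $d_A$ be the exterior derivative in $x_A$. Consider the coefficients of $dx_U\wedge dx_K$, $K\subseteq A$, in $d\omega^R=0$. They involve no derivative in $x_U$, since admissible subsets of $\Delta\cup Z$ contain $U$. Hence $d_A\eta=0$.

A nonzero term of (3) comes from a permutation of $V$ within families, that is, from disjoint directed cycles. Its index set is thus contained in $\Delta\cup Z$. From now on we write $C_J$ for $C_{U\cup J}$, so that

$$p(x,y)=\sum_{J\in\mathcal J}\eta_J(x)\,C_J(x,y),\qquad C_B>0. \tag{4}$$

By (E2), $O\ne S$. Choose rational points $y_K$, $K\in\mathcal J$, no two of which agree in any coordinate. Let

$$D(x)=\det\big(C_J(x,y_K)\big)_{K,J\in\mathcal J}.$$

By (E1), $D\in\mathcal K_S$. We claim that $D(x)\ne0$ for every rational $x$. It is an integer polynomial in free coordinates of the other districts, so by (G1) it suffices to find one assignment that makes it nonzero.

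For each $K$, condition (E2) links $B\setminus K$ to $K\setminus B$ by outside paths. The corresponding matching of $V\setminus R$ gives every other extended district an admissible set $I$. Assign the value $dx_I$ to its form at $(x,y_K)$.

These assignments are consistent. A district whose closure is not contained in $S$ is evaluated at a different point for each $K$. Every other district avoids the paths and receives the same value for all $K$. The matrix becomes diagonal with entries $\pm1$, which proves the claim.

Consequently, the open set

$$\Omega=\{x:\ D(x)\neq0\text{ and }\eta_J(x)\ne0\text{ for all }J\in\mathcal J\}$$

contains $\mathbb Q^S$ and is dense.

**Step 2: Transfer to the second model.** By (E1) and Theorem 2, $S$ is a maximal closure of the second model. Let $R'$ be the union of its extended districts with closure $S$. Put $\Delta'=R'\cap O$ and $\omega'=\omega^{R'}$. Then

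$$p=\sum_{J'}\omega'_{J'}C'_{J'},\qquad C'_{J'}(\cdot,y)\in\mathcal K_S,$$

where $J'$ ranges over the sets admissible for $R'$.

Solving (4) at the points $y_K$ gives $\eta=N\omega'$ on $\Omega$, for a matrix $N=(N_{J,J'})$ whose entries lie in $D^{-1}\mathcal K_S$. Substitute this into (4) and into $d_A\eta=0$. After multiplication by $D^2$, the resulting relations have coefficients in $\mathcal K_S$ and hold everywhere by continuity.

Lemma 6(b) now gives the following, for all $x\in\Omega$, all $y$, all pattern matrices $M$ of $R'$ and all $\xi\in\Pi(M)$:

$$C'_{J'}=\sum_JC_JN_{J,J'}, \tag{5}$$

$$\sum_J d_AN_{J,J'}\wedge dx_J=0, \tag{6}$$

$$\xi_A\wedge w(M)=0,\qquad\text{where } w(M)=N(x)[M]. \tag{7}$$

**Step 3: Determining $N$.** Fix $x\in\Omega$. No row of $N$ vanishes, because $\eta_J(x)\ne0$. For typical $M$, the support of the $k$-form $w(M)$ is therefore exactly $\mathcal J$.

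Let $j\in J_0$. By (P2), the coefficient of $dx_{J_0\cup\{j^*\}}$ in (7) gives

$$\xi_{j^*}\,w_{J_0}(M)=\pm\,\xi_j\,w_{J_0-j+j^*}(M). \tag{8}$$

So, for typical $M$, the ratio $\xi_j/\xi_{j^*}$ is constant on $\Pi(M)$ wherever it is defined. Suppose that $R'$ contained two extended districts. By Lemma 5, each would contribute a vector of $\Pi(M)$ with no zero coordinate. Slightly rescaling column $j$ in the rows of only one district would change one ratio and not the other. Hence $R'$ is a single extended district.

Next take typical $M$ and $\xi$ with $\xi_{j^*}\ne0$, and set column $j$ to zero. This sets $\xi_j$ to zero and leaves $\xi_{j^*}$ unchanged. By (8), $w_{J_0}$ then vanishes. By independence of the minors, $N_{J_0,J'}=0$ unless $j\in J'$.

This holds for every $j\in J_0$, and row $J_0$ is nonzero. So some admissible $J'$ contains $J_0$. For typical $M$, the projection $\Pi_A(M)$ of $\Pi(M)$ to $\mathbb R^A$ thus has dimension at least $k$.

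The 1-forms whose wedge product with a nonzero $k$-form vanishes form a space of dimension at most $k$. In the case of equality, the $k$-form spans the top exterior power of that space. Hence (7) gives, for typical $M$,

$$\dim\Pi_A(M)=k,\qquad w(M)\text{ spans }\textstyle\bigwedge^k\Pi_A(M). \tag{9}$$

Let $M_t$ be $M$ with one column $j\in A$ multiplied by $t$. By (9), for $t$ near one there is a scalar $\rho(t)$ with

$$w_J(M_t)=\begin{cases}t\rho(t)\,w_J(M),& j\in J,\\ \rho(t)\,w_J(M),& j\notin J.\end{cases}$$

The left side is affine in $t$. By (P1), both $\rho(t)$ and $t\rho(t)$ are affine, so $\rho\equiv1$. Independence of the minors gives $N_{J,J'}=0$ unless $J'\cap A=J$.

Choose a basis of $\Pi(M)$ that extends a basis of the kernel of its projection to $\mathbb R^A$. By (9), there are scalars $\kappa_I(M)$ such that

$$[M]_{I\cup J}=\kappa_I(M)\,w_J(M)$$

for all $I\subseteq S\setminus A$ of size $|\Delta'|-k$ and all $J\subseteq A$ of size $k$. Let $\mathcal I$ be the collection of those $I$ for which $I\cup B$ is admissible. Then $I\cup J$ is admissible exactly when $I\in\mathcal I$ and $J\in\mathcal J$.

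Moreover, $\sum_{I\in\mathcal I}N_{J,I\cup J}\,\kappa_I(M)=1$ for every $J\in\mathcal J$. Subtracting the equation for $B$ and multiplying by $w_B(M)$ gives

$$\sum_{I\in\mathcal I}(N_{J,I\cup J}-N_{B,I\cup B})\,[M]_{I\cup B}=0.$$

So $N_{J,I\cup J}=\nu_I(x)$ does not depend on $J$. Together with (5), this yields

$$\eta_J=\sum_{I\in\mathcal I}\nu_I\,\omega'_{I\cup J},\qquad C'_{I\cup J}=\nu_IC_J,\qquad C'_{J'}=0\ \text{ for all other admissible }J'. \tag{10}$$

The formula $\nu_I=C'_{I\cup B}/C_B$ extends $\nu_I$ smoothly to $\mathbb R^S$, so (10) holds everywhere. Equation (6) becomes $d_A\nu_I\wedge dx_J=0$ for all $J\in\mathcal J$. By (P1), $\nu_I$ does not depend on $x_A$.

**Step 4: Identifying $B$.** Since $C'_{\Delta'}>0$, equation (10) gives $\Delta'=U'\cup B'$ with $U'\in\mathcal I$ and $B'\in\mathcal J$. Let $Q$ be the set of vertices of $R'$ reached from $A\setminus B'$ by inside paths. We show that $Q\cap O=B'$.

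If some $z\in A\setminus B'$ reached $u\in U'$, then $\Delta'-u+z$ would be admissible with $k+1$ members in $A$, contradicting (9). Conversely, each $b\in B'$ is omitted by some $J\in\mathcal J$, and Lemma 4 applied to $U'\cup J$ gives $b\in Q$.

It follows that no family of a vertex in $R'\setminus Q$ meets $A\cup Q$. Also, the latent vertices of $Q$ occur only in families of members of $Q$. Counting columns gives the following.

> $(\ast)$ Let $J\subseteq A$ have size $k$. A permutation of $V'$ within families assigns to the rows $R'$ exactly the columns $J$ from $A$ if and only if it assigns to the rows $Q$ the columns $Q_J=(Q\cap L')\cup J$.

Sum the corresponding terms of $\det DF'$ and integrate over $x_{L'}$. By (10),

$$\eta_JC_J=\sum_I\omega'_{I\cup J}C'_{I\cup J}=\pm\int\det DF'_{Q,Q_J}\ \det DF'_{V'\setminus Q,V'\setminus Q_J}\ dx_{L'}.$$

Since $Q_{B'}=Q$, Lemma 3(c) shows that $B'$ is the unique maximizer of $|\eta_JC_J|$ over $\mathcal J$. Applied to the first model, the same argument shows that $B$ is the unique maximizer. Hence $B'=B$.

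**Step 5: Conclusions.**

*Part (i).* Steps 3 and 4 show that $\Delta'$ is a single district containing $B$. If $S=A$, then $\mathcal I=\{\emptyset\}$ and $\Delta'=B=\Delta$. In that case $\omega^R=\nu_\emptyset\,\omega'$ with $\nu_\emptyset$ constant. Both coefficients indexed by $B$ are probability densities in $x_B$, so $\nu_\emptyset=1$.

*Part (ii).* In either model, $z\in Z$ reaches $b\in B$ by an inside path exactly when $B-b+z\in\mathcal J$.

Suppose that $T$ has no parent in $B$ in $\mathcal G$. By (E3), every $b\in B$ has a private input $z_b\in Z$. If $b\to T$ were in $\mathcal G'$, then $z_b$ would reach $T$ in both models. In the first model it would do so through $b$, giving $T$ a parent in $B$. So $T$ has no parent in $B$ in $\mathcal G'$ either. In both models, its parents in $Z$ are therefore the inputs that reach it.

For such a parent $z$, let $J=B-T+z$. Then $C'_{U'\cup J}=\nu_{U'}C_J$ is not identically zero, because $\nu_{U'}>0$ and $D\not\equiv0$. Lemma 4 applied to $V'\setminus R'$ gives a path from $T$ to $z$. So $z\in\mathrm{SCC}(T)$.

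Conversely, let $j\in\mathrm{SCC}(T)$ be a parent of $T$ in $\mathcal G'$. Since $j\notin B$, a path from $j$ to $T$ with latent interior has an edge $u\to v$ with $u\notin Q$ and $v\in Q$. This edge lies on a directed cycle.

The permutation defined by that cycle gives each extended district an admissible set. Let $J'$ be the set given to $R'$. Then $C'_{J'}$ is a nonzero polynomial in free coordinates, so it is not identically zero by (G1). By (10), $|J'\cap A|=k$. By $(\ast)$, the column $u$ assigned to $v$ lies in $A\setminus B=Z$. Thus $u$ is observed, and $j=u\in Z$.

*Part (iii).* For $b\in H$, the input $z_b$ reaches $b$, and every member of $\Delta$ that it reaches lies in $H$. By (ii) and Step 4, the same is true for $\Delta'$. So $\mathcal G'$ has no directed edge from $H$ to $\Delta'\setminus H$.

By Lemma 1(ii) and (10), the interventional density in the second model is

$$\sum_{I\in\mathcal I}\ \sum_{J\in\mathcal J,\,J\supseteq H}C'_{I\cup J}\int\omega'_{I\cup J}\,dx_H=\sum_{J\in\mathcal J,\,J\supseteq H}C_J\int\eta_J\,dx_H.$$

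The equality uses that $\nu_I$ does not depend on $x_H$. The right side is the interventional density in the first model. ∎

### B.6 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* A variable in $O\setminus O_1$ occurs in no closure that meets $S$. Making it latent therefore leaves the corresponding extended districts unchanged. All other extended districts, however they merge, have closures disjoint from $S$. Deleting non-ancestors of $O_1$ removes no path into $Z$. So $S$, $Z$, $B$ and (E1)–(E3) are preserved. ∎

*Proof of Corollary 2.* Strong connectivity gives $Z=S\setminus\Delta$ and $B=\Delta$ for every district. By Theorem 3(i), the two models have the same districts, closures and forms. By Theorem 3(ii), they have the same directed edges. Lemma 1(ii) then applies to every $H\subseteq O$ in both models, so their interventional distributions agree.

Let $a$ and $b$ share a district, so that no directed edge joins them. If there is no edge $a\leftrightarrow b$, then under an intervention on $O\setminus\{a,b\}$ they are functions of disjoint sets of noises, and hence independent. If there is such an edge, (G2) makes them dependent under some such intervention. So the bidirected edges agree as well.

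It remains to check the listed sufficient conditions. They give $Z\ne\emptyset$, (E1) and (E3) directly. For (E2), let $|B_0|=|Z_0|=r$, and delete the at most $k-r$ vertices of $\Delta\setminus B_0$ from the graph on $O$. No set of fewer than $r$ further vertices separates $B_0$ from $Z_0$. Menger's theorem gives $r$ disjoint paths from $B_0$ to $Z_0$. They avoid $\Delta$ after their first vertices. Since no closure contains another, they are outside paths. ∎
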